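\documentclass[graybox]{svmult}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\RE}{\varphi_{\gamma}^{\texttt{Ryu}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assumption}{Assumption}

\begin{document}
\title*{An optimal global guarantee for Ryu's splitting with a smooth strongly convex loss and a separable or spectral nonconvex term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An optimal global guarantee for Ryu's splitting}
\institute{}
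\maketitle

\abstract{We consider the minimization of a sum of three functions. Two are smooth and convex, with smoothness constants adding up to $L$ and strong convexity constants adding up to $\mu>0$. The third is any proper closed function that is bounded below. The nonconvex theory of the relaxed Ryu splitting method gives critical points for stepsizes below $1/L$. We show that at the stepsize $1/\mu$ the envelope of the method becomes a global lower bound and that, for small relaxation parameters, the iteration maximizes it on average at a dimension-free rate. One further step of size $1/L$ from the averaged iterates then gives a point that is globally optimal up to an explicit gap between two proximal hulls. For every separable or spectral third term, this gap is the exact worst-case threshold of tractability as the number of blocks or singular values grows. Any smaller error per block requires exponentially many gradient or proximal evaluations, and is NP-hard to attain. We compute the threshold for lattice constraints and for the spectral minimax concave penalty.}

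\section{Introduction}\label{s:intro}

Operator splitting methods are routinely applied to problems in which smooth convex terms are combined with a nonconvex penalty or constraint. Their analysis rests on merit functions that decrease when the stepsize is small. This has been carried out for the forward-backward \cite{TSP18}, Douglas--Rachford \cite{LP16,TP20,AT25} and Davis--Yin \cite{BZ21,ALT25} methods. Recent work adds saddle point avoidance \cite{Atenas25}, or removes smoothness by letting the stepsizes vanish \cite{AS26}. The conclusions of these analyses are local: they do not compare the value that is reached with the optimal value.

We make this comparison for the problem
\begin{equation}\label{problem}
\min_{x\in\R^d}\ \varphi(x)\coloneqq f_1(x)+f_2(x)+f_3(x)
\end{equation}
and for the relaxed Ryu method of Alcantara and Atenas \cite{AA25}. Given $z^0=(z_1^0,z_2^0)$ and $\alpha,\gamma,\lambda>0$, it reads
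\begin{equation}\label{iteration}
\left\{\begin{array}{rcl}
x_1^k&=&\prox_{\gamma f_1}(z_1^k)\\
x_2^k&=&\prox_{\frac{\gamma}{\alpha}f_2}\big(\frac{z_2^k}{\alpha}+x_1^k\big)\\
x_3^k&\in&\prox_{\gamma f_3}(x_1^k-z_1^k+x_2^k-z_2^k)\\
z_i^{k+1}&=&z_i^k+\lambda(x_3^k-x_i^k),\qquad i=1,2.
\end{array}\right.
\end{equation}
Ryu's original scheme \cite{Ryu20} is the case $\alpha=1$. In \cite{AA25}, an envelope function is used to prove subsequential convergence to critical points for $\alpha<1$ close to $1$ and small $\gamma$. In the experiments of that paper, a variant that starts with a stepsize far above the certified range is faster, and it also ends at slightly lower objective values. This raises two questions. What does \eqref{iteration} compute when the stepsize is too large for descent? And could a different algorithm guarantee a better point? We answer both in the following setting.

\begin{assumption}[Blanket assumption]\label{a:blanket}
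The data of \eqref{problem} satisfy the following conditions.
\begin{enumerate}[label=(\alph*)]
\item For $i=1,2$, the function $f_i:\R^d\to\R$ is $\mu_i$-strongly convex and $L_i$-smooth, where $\mu_1>0$, $\mu_2\geq0$ and $L_i>\mu_i$.
\item The function $f_3:\R^d\to\R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and bounded below.
\end{enumerate}
\end{assumption}

We write $f=f_1+f_2$, $\mu=\mu_1+\mu_2$, $L=L_1+L_2$ and $\kappa=L/\mu$. The procedure that we study uses two stepsizes. It first performs $K$ iterations of \eqref{iteration} with a small $\lambda$ and
\begin{equation}\label{parameters}
\gamma=1/\mu,\qquad \alpha=\mu_1/\mu .
\end{equation}
Let $\bar x_i$ and $\bar g_i$ be the averages of $x_i^k$ and $\nabla f_i(x_i^k)$ over $0\le k<K$. The gradients are by-products of the proximal steps, see \eqref{optimality}. The output is
\begin{equation}\label{final}
\hat x\in\prox_{\frac1L\tilde f_3}\Big(\frac{L_1\bar x_1+L_2\bar x_2-\bar g_1-\bar g_2}{L}\Big).
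\end{equation}
In the main case $\tilde f_3=f_3$, and \eqref{final} is the third step of \eqref{iteration} with $\gamma=1/L$ and $\alpha=L_1/L$, applied to averaged data. We allow any proper lsc $\tilde f_3$ that is bounded below, in order to cover guarantees in which the output is charged a weaker penalty than the optimum.

The results are expressed through the proximal hull $h_cg$ of a function $g$ and the gap between two such hulls:
\begin{equation}\label{hull}
h_cg\coloneqq\Big(g+\frac c2\norm{\cdot}^2\Big)^{**}-\frac c2\norm{\cdot}^2,\qquad
\delta(g,\tilde g)\coloneqq\sup_{x\in\dom h_\mu g}\big(h_L\tilde g(x)-h_\mu g(x)\big).
\end{equation}
Under Assumption~\ref{a:blanket} we prove the following.
\begin{enumerate}
\item \emph{A global guarantee} (Theorem~\ref{t:global}). From any starting point, $O(\varepsilon^{-4})$ iterations give $\varphi(\hat x)\le\min\varphi+\delta(f_3,f_3)+\varepsilon$, with no explicit dependence on the dimension. The envelope of \cite{AA25} supplies lower bounds on $\min\varphi$ whose average is within $\varepsilon$ of $v\coloneqq\min(f+h_\mu f_3)$.
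\item \emph{Optimality of the lower bound} (Theorem~\ref{t:certificate}). Suppose that $f_3$ is separable or spectral, that the proximal map of one block has bounded jumps, and that the constants $L_i$ hold with some slack. Then, on every such instance, no algorithm can certify a lower bound above $v+O(\log Q)$ from $Q$ gradient or proximal evaluations of $f_1$ and $f_2$.
\item \emph{Optimality of the guarantee} (Theorem~\ref{t:threshold}). Let $f_3$ be the sum of a function $g$ over $N$ blocks or $N$ singular values, and let $\norm{\nabla f_i(0)}=O(\sqrt N)$. Any error per block above $\delta(g,g)$ is attained in a number of iterations independent of $N$. In the worst case, any error below $\delta(g,g)$ requires $e^{\Omega(N)}$ evaluations. For rational $\mu_i,L_i$, it is also NP-hard to attain when $f_1,f_2$ are given by explicit programs.
\end{enumerate}
Thus one splitting scheme attains the threshold for every $g$. The small-step regime does not: for integer constraints, the error of its fixed points can be $\kappa+1$ times larger (Remark~\ref{r:small}).

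Convexifying a separable problem and then rounding is an old idea \cite{AE76}, and proximal hulls are established relaxations \cite{RW09,SBA15,Carlsson19}. With gradient access, the value $v$ can also be computed by a conditional gradient method \cite{Bach15}. The closest precedent known to us for Theorem~\ref{t:threshold} is due to Baes et al.\ \cite{BDNOW12}. They minimize smooth strongly convex functions over integer points in polytopes through quadratic subproblems, with an additive error that is optimal up to a polynomial factor. Exponential oracle bounds for integer convex optimization appear in \cite{BJKM23}, and hardness results for concave penalties in \cite{CYW19}. For sparsity and rank constraints, guarantees with an enlarged budget are proved in \cite{LB18,AxS22}, and the corresponding barrier for least squares is studied in \cite{LMW26}. We are not aware of an earlier exact threshold for a general nonconvex term.

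The form of Theorem~\ref{t:threshold}, in which the gap of a relaxation equals the hardness of approximation, is modeled on results in combinatorial optimization \cite{Raghavendra08,Vondrak13}. Hiding a good solution in order to rule out certificates is in the spirit of \cite{BKW20}, and the passage from queries to NP-hardness by list decoding is an idea of Dobzinski and Vondr\'ak \cite{DV12}. The proof of Theorem~\ref{t:global} uses multipliers in the sense of \cite{ZF68,WB68,LRP16}. Its main ingredient is a multiplier of order one half, which absorbs the asymmetric coupling of $x_1^k$ and $x_2^k$.

\begin{remark}[On the scope of the results]
Optimality refers to the accuracy, and we do not claim that the order $\varepsilon^{-4}$ is sharp. The hard instances are not quadratic, so the lower bounds do not apply to least squares alone. We do not analyze the adaptive rule of \cite{AA25}, nor its test problem, whose smooth part is not strongly convex. Merely convex $f_1,f_2$ are treated in Remark~\ref{r:convex} for bounded domains.
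\end{remark}

Section~\ref{s:prelim} collects facts on proximal hulls. Section~\ref{s:envelope} derives global bounds from the envelope, and Section~\ref{s:convergence} analyzes the iteration at the large stepsize. Section~\ref{s:optimal} proves the two optimality theorems. Section~\ref{s:examples} computes thresholds, and Section~\ref{s:conclusion} lists open questions.

\section{Preliminaries and notation}\label{s:prelim}

Matrix spaces carry the Frobenius inner product. The conjugate of $F$ is $F^*$, the symbol $\partial$ denotes the subdifferential of convex analysis, and
\[
\prox_{tg}(z)=\argmin_y\ g(y)+\frac1{2t}\norm{y-z}^2 .
\]
This set is nonempty for every $t>0$ if $g$ is proper, lsc and bounded below. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. A proper lsc convex function $F$ is $\ell$-smooth if and only if $F^*$ is $\frac1\ell$-strongly convex. In that case \cite[Chapter~5]{Beck17},
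\begin{align}
F(y)&\le F(x)+\inner{\nabla F(x)}{y-x}+\tfrac\ell2\norm{y-x}^2,\label{descent}\\
\norm{\nabla F(x)-\nabla F(y)}^2&\le\ell\inner{\nabla F(x)-\nabla F(y)}{x-y}.\label{cocoercive}
\end{align}

For $g:\R^m\to\R\cup\{+\infty\}$, the symbol $g_N$ stands for one of two functions. In the \emph{separable case}, $g_N(\xi)=\sum_{j=1}^Ng(\xi_j)$ on $(\R^m)^N$. In the \emph{spectral case}, $m=1$, $g$ is even, and $g_N(X)=\sum_{j=1}^Ng(\sigma_j(X))$ on $\R^{N\times N}$, where the $\sigma_j(X)$ are the singular values. In both cases,
\begin{equation}\label{conjugate}
(g_N)^*=(g^*)_N .
\end{equation}
In the spectral case this is due to Lewis \cite[Section~2]{Lewis95}. He also shows that, for convex $g$, if $P\in\partial g_N(X)$, then $X=U\diag(\sigma(X))V^\top$ and $P=U\diag(\sigma(P))V^\top$ for some orthogonal $U,V$, and $\sigma_j(P)\in\partial g(\sigma_j(X))$ for all $j$.

\begin{lemma}\label{l:hull}
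Let $g$ be proper, lsc and bounded below, and let $c>0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\inf g\le h_cg\le g$. If $U-\frac c2\norm{\cdot}^2$ is affine, then $\min(U+g)=\min(U+h_cg)$.
\item For every $a$, $\ h_cg(a)=\sup_s\inf_x\big\{g(x)+\inner s{x-a}+\frac c2\norm{x-a}^2\big\}$.
\item For $a\in\dom h_cg$, the value $h_cg(a)$ is the minimum of $\Ex\big[g(Z)+\frac c2\norm{Z-a}^2\big]$ over finitely supported random vectors $Z$ with mean $a$.
\item We have $h_c(g_N)=(h_cg)_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=g+\frac c2\norm{\cdot}^2$. Part (i) holds because $\inf g+\frac c2\norm{\cdot}^2$ is a convex minorant of $G$, and because $G$ and $G^{**}$ have the same conjugate. Part (ii) is the formula $G^{**}(a)=\sup_p\inf_x\{G(x)-\inner p{x-a}\}$ with $p=ca-s$. Since $G$ is lsc and grows superlinearly, its convex hull is lsc, and the infimum over convex combinations that defines it is attained \cite[Corollary~3.47]{RW09}. This gives (iii). Part (iv) follows by applying \eqref{conjugate} twice.\qed
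\end{proof}

\section{Global bounds from the relaxed Ryu envelope}\label{s:envelope}

The first two steps of \eqref{iteration} are equivalent to
\begin{equation}\label{optimality}
z_1^k=x_1^k+\gamma\nabla f_1(x_1^k),\qquad z_2^k=\alpha(x_2^k-x_1^k)+\gamma\nabla f_2(x_2^k).
\end{equation}
With $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$, the envelope introduced in \cite{AA25} is
\[
\RE(z^k)=\min_y\Big\{f_3(y)+\sum_{i=1}^2\Big[f_i(x_i^k)+\inner{\nabla f_i(x_i^k)}{y-x_i^k}+\frac{\alpha_i}{2\gamma}\norm{y-x_i^k}^2\Big]\Big\}.
\]
When $\alpha_i/\gamma\ge L_i$, the brackets majorize the functions $f_i$. The choice \eqref{parameters} gives $\alpha_i/\gamma=\mu_i$, so they minorize them instead. From now on we assume \eqref{parameters} and set
\[
F_i=f_i-\frac{\mu_i}2\norm{\cdot}^2,\quad \ell_i=L_i-\mu_i\quad(i=1,2),\qquad F_3=f_3+\frac\mu2\norm{\cdot}^2 .
\]
For $i=1,2$, the function $F_i$ is convex and $\ell_i$-smooth. The function $f+h_\mu f_3=F_1+F_2+F_3^{**}$ is convex and lsc, and it is coercive by Lemma~\ref{l:hull}(i). We fix a minimizer $x^*$, whose value is $v\le\min\varphi$, and define
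\[
p_i^k=\nabla F_i(x_i^k),\quad p_i^*=\nabla F_i(x^*)\quad(i=1,2),\qquad p_3^k=-p_1^k-p_2^k,\quad p_3^*=-p_1^*-p_2^* .
\]
Optimality of $x^*$ means that $p_3^*\in\partial F_3^{**}(x^*)$. Hence $x^*\in\partial F_i^*(p_i^*)$ for $i=1,2,3$, and $v=-\sum_{i=1}^3F_i^*(p_i^*)$. We center all quantities at this solution:
\begin{gather*}
u_i^k=x_i^k-x^*,\qquad q_i^k=p_i^k-p_i^*,\qquad r_i^k=x_3^k-x_i^k,\\
\psi_i(q)=F_i^*(p_i^*+q)-F_i^*(p_i^*)-\inner{x^*}q,\qquad
\Gamma=\sum_{k=0}^{K-1}\sum_{i=1}^3\inner{u_i^k}{q_i^k}.
\end{gather*}
Each $\psi_i$ is convex and nonnegative, with $\psi_i(0)=0$. A bar denotes an average over $0\le k<K$.

\begin{proposition}[The envelope as a dual function]\label{p:dual}
Suppose that Assumption~\ref{a:blanket} and \eqref{parameters} hold. Then $u_i^k\in\partial\psi_i(q_i^k)$ for $i=1,2,3$, and
\[
\RE(z^k)=-\sum_{i=1}^3F_i^*(p_i^k),\qquad 0\le v-\RE(z^k)\le\sum_{i=1}^3\inner{u_i^k}{q_i^k}.
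\]
\end{proposition}

\begin{proof}
Since $\gamma\mu_1=\alpha$ and $\gamma\mu_2=1-\alpha$, the relations \eqref{optimality} become
\begin{equation}\label{zxp}
z_1^k=(1+\alpha)x_1^k+\gamma p_1^k,\qquad z_2^k=x_2^k-\alpha x_1^k+\gamma p_2^k .
\end{equation}
The argument of the third proximal step is therefore $\gamma p_3^k$, so $x_3^k$ minimizes $F_3-\inner{p_3^k}\cdot$. Consequently,
\begin{equation}\label{fenchel}
F_i(x_i^k)+F_i^*(p_i^k)=\inner{p_i^k}{x_i^k}\qquad(i=1,2,3),
\end{equation}
which implies $x_i^k\in\partial F_i^*(p_i^k)$, that is, $u_i^k\in\partial\psi_i(q_i^k)$. The $i$th bracket in the envelope equals $\inner{p_i^k}y-F_i^*(p_i^k)+\frac{\mu_i}2\norm y^2$, and minimizing over $y$ gives the stated formula. Since $q_1^k+q_2^k+q_3^k=0$, we obtain $v-\RE(z^k)=\sum_i\psi_i(q_i^k)$. Finally, $0\le\psi_i(q_i^k)\le\inner{u_i^k}{q_i^k}$ by the subgradient inequality.\qed
\end{proof}

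The same quantity $\Gamma$ controls the final step.

\begin{proposition}[The final step]\label{p:final}
Suppose that Assumption~\ref{a:blanket} and \eqref{parameters} hold, and let $\tilde f_3$ be proper, lsc and bounded below. Then every $\hat x$ in \eqref{final} satisfies
\[
f(\hat x)+\tilde f_3(\hat x)\le v+\delta(f_3,\tilde f_3)+\frac\Gamma K+\sum_{i=1}^2\Big(\inner{\bar q_i}{\bar r_i}+\frac{\ell_i}2\norm{\bar r_i}^2\Big).
\]
\end{proposition}

\begin{proof}
Let $\bar F_i$ be the average of $F_i(x_i^k)$. Any point $y$ is the average of the points $x_i^k+y-\bar x_i$. For $i=1,2$, convexity of $F_i$ and \eqref{descent} thus give
\[
f_i(y)\le U_i(y)\coloneqq\bar F_i+\inner{\bar p_i}{y-\bar x_i}+\frac{\ell_i}2\norm{y-\bar x_i}^2+\frac{\mu_i}2\norm y^2 .
\]
Put $U=U_1+U_2$. As $\nabla U_i(y)=\bar g_i+L_i(y-\bar x_i)$, the point $\hat x$ minimizes $U+\tilde f_3$. Moreover, $F_3^{**}(\bar x_3)\le\bar F_3<\infty$. By Lemma~\ref{l:hull}(i) and \eqref{hull},
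\begin{align*}
f(\hat x)+\tilde f_3(\hat x)&\le U(\bar x_3)+h_L\tilde f_3(\bar x_3)\le U(\bar x_3)+h_\mu f_3(\bar x_3)+\delta(f_3,\tilde f_3)\\
&\le\sum_{i=1}^3\bar F_i+\sum_{i=1}^2\Big(\inner{\bar p_i}{\bar r_i}+\frac{\ell_i}2\norm{\bar r_i}^2\Big)+\delta(f_3,\tilde f_3).
\end{align*}
By \eqref{fenchel}, we have
\[
F_i(x_i^k)-\inner{p_i^*}{x_i^k}+F_i^*(p_i^*)=\inner{u_i^k}{q_i^k}-\psi_i(q_i^k)\le\inner{u_i^k}{q_i^k}.
\]
Summing over $i$ and averaging yields $\sum_{i=1}^3\bar F_i\le v+\Gamma/K-\sum_{i=1}^2\inner{p_i^*}{\bar r_i}$. Substitution completes the proof.\qed
\end{proof}

\section{Convergence of the relaxed Ryu method at the large stepsize}\label{s:convergence}

At the stepsize $1/\mu$ the iteration need not have a fixed point, and $x_3^k$ may jump indefinitely. We therefore estimate $\Gamma$ over the whole trajectory at once.

\subsection{Two inequalities for convolution operators}

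For sequences $u=(u^0,\dots,u^{K-1})$ of vectors, put $\inner uq=\sum_k\inner{u^k}{q^k}$, $\norm u^2=\inner uu$ and $\norm u_\infty=\max_k\norm{u^k}$. Let $a(\zeta)=\sum_{j\ge0}\hat a_j\zeta^j$ be analytic in the unit disc and continuous on its closure, with real scalar or matrix coefficients. It acts on sequences by
\[
(au)^k=\sum_{j=0}^k\hat a_ju^{k-j}.
\]
Products of functions correspond to compositions. Extending $u$ by zero and using Parseval's identity, we see that $\norm{au}\le\max_{|\zeta|=1}\norm{a(\zeta)}\,\norm u$. In the same way, $\inner{au}u\ge0$ if the Hermitian part of $a(\zeta)$ is positive semidefinite on the unit circle.

We call a scalar function \emph{admissible} if it has the form
\[
a(\zeta)=a_0-\sum_{j\ge1}a_j\zeta^j,\qquad a_1\ge a_2\ge\dots\ge0,\qquad\sum_{j\ge1}a_j\le a_0 .
\]
The next lemma is a finite-horizon form of the inequalities in \cite{WB68,ZF68}.

\begin{lemma}\label{l:multiplier}
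Let $\psi\ge0$ be convex with $\psi(0)=0$, and let $u^k\in\partial\psi(q^k)$ for $0\le k<K$. If $a$ and $b$ are admissible, then $\inner{au}{bq}\ge a(1)b(1)\inner uq$.
\end{lemma}

\begin{proof}
The functions $a-a(1)$ and $b-b(1)$ and the constants $a(1)$ and $b(1)$ are admissible. By bilinearity, it suffices to prove that $\inner{au}{bq}\ge0$ for all admissible $a,b$.

Write $\inner{au}{bq}=\sum_{k,l}W_{kl}\inner{u^k}{q^l}$. For $k>l$,
\[
W_{kl}=-a_0b_{k-l}+\sum_{j=1}^{K-1-k}a_jb_{k-l+j}\le0,
\]
and the case $k<l$ is symmetric. The numbers $\beta_k=b_0-\sum_{j=1}^kb_j$ are nonnegative and nonincreasing. Hence the row sums $\sum_lW_{kl}=a_0\beta_k-\sum_{j=1}^{K-1-k}a_j\beta_{k+j}$ are nonnegative, and by symmetry so are the column sums. Using $\inner{u^k}{q^k}\ge\psi(q^k)$ and $\inner{u^k}{q^k-q^l}\ge\psi(q^k)-\psi(q^l)$, we get
\[
\sum_lW_{kl}\inner{u^k}{q^l}=\Big(\sum_lW_{kl}\Big)\inner{u^k}{q^k}-\sum_{l\ne k}W_{kl}\inner{u^k}{q^k-q^l}\ge\sum_lW_{kl}\psi(q^l).
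\]
The sum of the right-hand sides over $k$ is nonnegative.\qed
\end{proof}

For $\alpha,\lambda\in(0,1]$, define the following functions of $\zeta$, using the principal square root:
\begin{gather*}
D=\frac{1-\zeta}\lambda,\qquad E=\frac{\alpha D}{1+(1+\alpha)D},\qquad M=\frac1{16}+D^{1/2},\\
P=\begin{pmatrix}1+E&0\\E&1\end{pmatrix}=\sum_{j\ge0}P_j\zeta^j .
\end{gather*}
The notation $\lesssim$ means an inequality up to an absolute constant.

\begin{lemma}\label{l:filters}
The following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The functions $M$, $1+E$ and $1+tD$, for $t\ge0$, are admissible.
\item We have $\sum_{j\ge0}\norm{P_j}\lesssim1$ and $\sum_{j\ge1}\norm{P_j}^2\lesssim\lambda$. The absolute values of the coefficients of $M$ sum to at most $3\lambda^{-1/2}$, and $\norm{Mq}\lesssim\norm q+\norm{Dq}$.
\item Every pair of sequences $q=(q_1,q_2)$ satisfies $\inner{DPq}{Mq}\ge0$.
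\end{enumerate}
\end{lemma}

\begin{proof}
We have $(1-\zeta)^{1/2}=1-\sum_{j\ge1}c_j\zeta^j$, where the $c_j$ are positive, decreasing and sum to $1$. With $\rho=\frac{1+\alpha}{1+\alpha+\lambda}$, so that $1-\rho\le\lambda$, we also have
\[
E=\frac\alpha{1+\alpha}\Big(1-(1-\rho)\sum_{j\ge0}\rho^j\zeta^j\Big).
\]
These expansions give (i) and the coefficient bounds in (ii). On the closed disc $\operatorname{Re}D\ge0$, so $|1+tD|\ge\max\{1,t|D|\}$ for $t\ge0$. Thus $|M/(1+D)|\le2$, which completes (ii). We also obtain
\[
|E|\le\min\{|D|,\tfrac12\}\le|D|^{1/2},\qquad\operatorname{Re}D^{1/2}\ge|D|^{1/2}/\sqrt2 .
\]
For a unit vector $\xi\in\mathbb C^2$, we have $\xi^HP\xi=1+E\nu$ with $|\nu|\le|\xi_1|^2+|\xi_1||\xi_2|\le\frac54$. Therefore
\begin{align*}
\operatorname{Re}\big(\overline M\,\xi^HDP\xi\big)&=\tfrac1{16}\operatorname{Re}(D+DE\nu)+|D|\operatorname{Re}\big(D^{1/2}(1+E\nu)\big)\\
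&\ge\Big(-\frac5{64}+\frac1{\sqrt2}-\frac58\Big)|D|^{3/2}\ge0 .
\end{align*}
The function $M$ has no zero in the closed disc, and we have just shown that $DP/M$ has a positive semidefinite Hermitian part. Applying this to the sequence $Mq$ proves (iii).\qed
\end{proof}

\subsection{The global guarantee}

Let $z^*=(x^*+\gamma\nabla f_1(x^*),\gamma\nabla f_2(x^*))$. We measure the scale of the problem by
\begin{equation}\label{radius}
R=\norm{z^0-z^*}+\frac2\mu\norm{\nabla f(x^*)}+\Big(\frac2\mu\big(h_\mu f_3(x^*)-\inf f_3\big)\Big)^{1/2}.
\end{equation}
The first main result requires no boundedness assumption on the iterates, and it holds for any selection of $x_3^k$.

\begin{theorem}[Global guarantee]\label{t:global}
There are absolute constants $c\in(0,1]$ and $C>0$ with the following property. Suppose that Assumption~\ref{a:blanket} and \eqref{parameters} hold. Let $0<\lambda\le c/\kappa^2$ and $K\ge\lambda^{-2}$, and put $\varepsilon=C\mu R^2\sqrt\lambda$. Then
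\[
v-\varepsilon\le\frac1K\sum_{k=0}^{K-1}\RE(z^k)\le v\le\min\varphi .
\]
Moreover, for every proper lsc $\tilde f_3$ that is bounded below, the point \eqref{final} satisfies
\[
f(\hat x)+\tilde f_3(\hat x)\le v+\delta(f_3,\tilde f_3)+\varepsilon .
\]
\end{theorem}

\begin{proof}
Dividing all functions by $\mu$ leaves the iterates and $R$ unchanged, so we assume $\mu=\gamma=1$. Put $w^k=z^k-z^*$, $q=(q_1,q_2)$, $r=(r_1,r_2)$ and
\[
\Lambda^2=\norm q^2+KR^2 .
\]
Since $K\ge\lambda^{-2}$, we have $\norm{w^0}\le R\le\lambda\Lambda$. By \eqref{iteration} and \eqref{zxp},
\begin{equation}\label{linear}
w_1=(1+\alpha)u_1+q_1,\qquad w_2=u_2-\alpha u_1+q_2,\qquad w^{k+1}=w^k+\lambda r^k .
\end{equation}

\emph{Step 1: bounds in terms of $\Lambda$.} By \eqref{zxp},
\[
x_1^k=\big((1+\alpha)I+\nabla F_1\big)^{-1}(z_1^k),\qquad x_2^k=(I+\nabla F_2)^{-1}(z_2^k+\alpha x_1^k).
\]
Both resolvents are nonexpansive. Hence $\norm{u_1^k}\le\norm{w_1^k}$, and $(u_1^k,u_2^k,q^k)$ is a function of $w^k$ that vanishes at $0$ and has an absolute Lipschitz constant.

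Since $x_3^k\in\prox_{f_3}(p_3^k)$, Lemma~\ref{l:hull}(i) gives
\[
\inf f_3+\tfrac12\norm{x_3^k-p_3^k}^2\le h_1f_3(x^*)+\tfrac12\norm{x^*-p_3^k}^2 .
\]
As $x^*-p_3^*=\nabla f(x^*)$, it follows that $\norm{u_3^k}\le2\norm{q_3^k}+R$. In particular, $\norm{u_3}\lesssim\Lambda$ and $\norm{r^k}\lesssim\norm{w^k}+R$.

Next, \eqref{linear} can be rewritten as
\begin{align*}
w_1^{k+1}&=\Big(1-\frac\lambda{1+\alpha}\Big)w_1^k+\lambda\Big(u_3^k+\frac{q_1^k}{1+\alpha}\Big),\\
w_2^{k+1}&=(1-\lambda)w_2^k+\lambda(u_3^k-\alpha u_1^k+q_2^k).
\end{align*}
The first line gives $\norm{w_1}\le\norm{w^0}+(1-\frac\lambda2)\norm{w_1}+\lambda(\norm{u_3}+\norm{q_1})$, so $\norm{w_1}\lesssim\Lambda$. The second line then gives $\norm{w_2}\lesssim\Lambda$ in the same way. Thus $\norm r\lesssim\Lambda$ and $\norm{Dw}\le\norm{w^0}/\lambda+\norm r\lesssim\Lambda$. Telescoping $\norm{w^k}^2$, with $w^{-1}=0$, shows that $\norm w_\infty^2\le2\lambda\norm w\norm{Dw}$. Together with the Lipschitz dependence on $w^k$, this yields
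\begin{equation}\label{apriori}
\norm r+\norm{Dq}\lesssim\Lambda,\qquad\norm w_\infty+\norm q_\infty+\norm r_\infty\lesssim\sqrt\lambda\,\Lambda .
\end{equation}

\emph{Step 2: the multiplier inequality.} Let $s^k=\lambda r^k-w^0$. Then $(w+s)^k=w^{k+1}-w^0$, so $D(w+s)=r$. By \eqref{linear}, this reads
\begin{align*}
(1+(1+\alpha)D)u_1&=u_3-D(q_1+s_1),\\
(1+D)u_2&=u_3+\alpha Du_1-D(q_2+s_2).
\end{align*}
Multiplying the first equation by $E$ gives an expression for $\alpha Du_1$, which we insert in the second. Multiplying the first equation also by $1+E$, we arrive at
\[
\begin{pmatrix}(1+(1+2\alpha)D)u_1-(1+E)u_3\\(1+D)u_2-(1+E)u_3\end{pmatrix}+DPq=-DPs .
\]
We take the inner product with $Mq$ and use $q_3=-q_1-q_2$:
\begin{multline*}
\inner{(1+(1+2\alpha)D)u_1}{Mq_1}+\inner{(1+D)u_2}{Mq_2}+\inner{(1+E)u_3}{Mq_3}\\
+\inner{DPq}{Mq}=-\inner{DPs}{Mq}.
\end{multline*}
By Proposition~\ref{p:dual} and Lemmas~\ref{l:multiplier} and~\ref{l:filters}, the first three terms add up to at least $\Gamma/16$, and the fourth is nonnegative. Hence
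\begin{equation}\label{main}
\Gamma\le16\,|\inner{DPs}{Mq}| .
\end{equation}

\emph{Step 3: the error term.} We have $DPs=\lambda DPr-\lambda^{-1}(P_kw^0)_k$. For the first part, summation by parts, Lemma~\ref{l:filters}(ii) and \eqref{apriori} give
\[
|\inner{\lambda DPr}{Mq}|\le\norm{Pr}_\infty\norm{Mq}_\infty+\lambda\norm{Pr}\,\norm{MDq}\lesssim\sqrt\lambda\,\Lambda^2 .
\]
For the second part, we treat $k=0$ separately and use the Cauchy--Schwarz inequality for $k\ge1$. Since $\norm{(Mq)^0}\lesssim\lambda^{-1/2}R$, $\norm{Mq}\lesssim\Lambda$ and $R\le\lambda\Lambda$,
\[
\frac1\lambda\Big|\sum_k\inner{P_kw^0}{(Mq)^k}\Big|\lesssim\frac R\lambda\Big(\frac R{\sqrt\lambda}+\sqrt\lambda\,\Lambda\Big)\lesssim\sqrt\lambda\,\Lambda^2 .
\]
Thus \eqref{main} becomes $\Gamma\lesssim\sqrt\lambda\,(\norm q^2+KR^2)$.

\emph{Step 4: conclusion.} All terms of $\Gamma$ are nonnegative, so \eqref{cocoercive} gives $\norm q^2\le\kappa\Gamma$. Since $\kappa\sqrt\lambda\le\sqrt c$, for small $c$ the term $\norm q^2$ can be absorbed, and we obtain
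\[
\Gamma\lesssim\sqrt\lambda\,KR^2,\qquad\Lambda^2\lesssim KR^2 .
\]
The first assertion now follows from Proposition~\ref{p:dual}. Moreover, $\norm{\bar q}\le\Lambda/\sqrt K\lesssim R$, and \eqref{apriori} gives
\[
\norm{\bar r}=\frac{\norm{w^{K-1}+\lambda r^{K-1}-w^0}}{\lambda K}\lesssim\frac R{\sqrt{\lambda K}}\le\sqrt\lambda\,R .
\]
As $\ell_i\lambda\le\kappa\lambda\le\sqrt\lambda$, the second assertion follows from Proposition~\ref{p:final}.\qed
\end{proof}

\section{Optimality of the guarantee}\label{s:optimal}

We fix the constants $\mu_i,L_i$. For $\eta\in[0,1)$, let $\cF_\eta$ be the class of pairs $(f_1,f_2)$ such that $f_i-\frac{\mu_i}2\norm{\cdot}^2$ is convex and $(1-\eta)\ell_i$-smooth. Thus $\cF_0$ is the class in Assumption~\ref{a:blanket}(a).

An \emph{algorithm} may be randomized and adaptive. It knows these constants and the nonconvex terms, and its computing power is unlimited. It learns about $f_1,f_2$ only through \emph{queries} $(i,t,z)$ with $t\ge0$. The answer consists of $x=\prox_{tf_i}(z)$, $f_i(x)$ and $\nabla f_i(x)$, where $x=z$ if $t=0$. This model contains the proximal and gradient splitting methods, with arbitrary stepsizes and memory.

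\subsection{Lowering a convex function in hidden directions}

Fix $\eta\in(0,1)$, a pair $(f_1,f_2)\in\cF_\eta$, a point $a$, a number $\varepsilon>0$ and a finite, possibly empty, set $\cY\subset\R^d$. Define
\[
\underline f_i(x)=f_i(a)+\inner{\nabla f_i(a)}{x-a}+\frac{\mu_i}2\norm{x-a}^2,\qquad\Phi_i(u)=(f_i-\underline f_i)(a+u).
\]
We push $f_i$ down to within $\varepsilon$ of its minorant $\underline f_i$ at the points of $\cY$. As in smooth convex interpolation \cite{THG17}, this is done on the conjugate side:
\begin{align}
H_i(p)&=\max\Big\{\Phi_i^*(p),\ \max_{y\in\cY}\ \inner p{y-a}+\frac{\norm p^2}{2\ell_i}-\varepsilon\Big\},\label{H}\\
f_i^\cY(x)&=\underline f_i(x)+H_i^*(x-a).\notag
\end{align}
We write $f^\cY=f_1^\cY+f_2^\cY$ and $\tau=\sqrt{2\varepsilon\eta/L}$.

\begin{lemma}\label{l:hide}
The modified functions have the following properties.
\begin{enumerate}[label=(\roman*)]
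\item The pair $(f_1^\cY,f_2^\cY)$ belongs to $\cF_0$.
\item For all $x$ and all $y\in\cY$, we have $f_i^\cY(x)\le\underline f_i(x)+\varepsilon+\frac{\ell_i}2\norm{x-y}^2$.
\item If $\inner p{y-a}\le\tau\norm p$, then the term of $y$ in \eqref{H} is at most $\Phi_i^*(p)$.
\item If $p=\nabla\Phi_i(x-a)$ satisfies $\inner p{y-a}\le\tau\norm p$ for all $y\in\cY$, then $f_i^\cY$ and $f_i$ have the same value and gradient at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $H_i$ is proper, and it is a maximum of lsc $\frac1{\ell_i}$-strongly convex functions. Hence $H_i^*$ is convex and $\ell_i$-smooth, which is (i). Part (ii) follows by conjugating the term of $y$. Since $\Phi_i\le\frac12(1-\eta)\ell_i\norm{\cdot}^2$, we have
\[
\Phi_i^*(p)\ge\frac{\norm p^2}{2\ell_i}+\frac{\eta\norm p^2}{2L}\ge\frac{\norm p^2}{2\ell_i}+\tau\norm p-\varepsilon,
\]
which proves (iii). In (iv) we therefore have $H_i(p)=\Phi_i^*(p)$, so that
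\[
H_i^*(x-a)\ge\inner p{x-a}-\Phi_i^*(p)=\Phi_i(x-a).
\]
On the other hand, $H_i^*\le\Phi_i$ everywhere. The smooth nonnegative function $f_i-f_i^\cY$ thus vanishes at $x$, and so does its gradient.\qed
\end{proof}

\begin{lemma}\label{l:queries}
Let $\iota:(\R^m)^N\to\R^d$ be a linear isometry. Let $Z_1,\dots,Z_N$ be independent random vectors with finite supports of diameter at most $J$, where $J>0$. Put $Y=\iota(Z_1,\dots,Z_N)$, $a=\Ex Y$ and $\cY=\{Y\}$. Run an algorithm that makes at most $Q$ queries on $(f_1,f_2)$ and on $(f_1^\cY,f_2^\cY)$, with the same random seed, independent of $Y$. With probability at least
\[
1-(Q+2)\exp\Big(-\frac{4\varepsilon\eta}{LJ^2}\Big),
\]
the two runs coincide and, if their output is a point $x$, then $f^\cY(x)=f(x)$.
\end{lemma}

\begin{proof}
For fixed $p$, the variable $\inner p{Y-a}$ is a sum of independent centered variables whose ranges have squared lengths adding up to at most $J^2\norm p^2$. By Hoeffding's inequality, it exceeds $\tau\norm p$ with probability at most $e^{-2\tau^2/J^2}$.

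The run on $(f_1,f_2)$ is independent of $Y$. We apply this bound and Lemma~\ref{l:hide}(iv) to each point returned by the oracle in that run, and to the output for $i=1,2$. With the stated probability, values and gradients agree at all these points. Since $x=\prox_{tf_i}(z)$ is characterized by $x+t\nabla f_i(x)=z$, all the answers are then correct for the modified pair as well. Hence the runs coincide.\qed
\end{proof}

\subsection{Optimality of the lower bound}

The next theorem holds for each individual instance. Its additive term does not depend on $N$, whereas $\min\varphi-v$ can be of order $N$.

\begin{theorem}[Optimality of the lower bound]\label{t:certificate}
Let $f_3=g_N$ be separable or spectral, where $g$ is proper, lsc and bounded below. Suppose that all values of $\prox_{g/\mu}$ have diameter at most $J$, where $J>0$. Consider an algorithm that makes at most $Q$ queries and, for every pair in $\cF_0$, returns a number that is at most $\min\varphi$ with probability at least $\frac34$. Then, for every $\eta\in(0,1)$ and every pair in $\cF_\eta$, with probability at least $\frac12$ the returned number is at most
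\[
v+\frac{LJ^2}{2\eta}\log(4Q+8).
\]
\end{theorem}

\begin{proof}
Put $G=g+\frac\mu2\norm{\cdot}^2$, so that $F_3=G_N$ and $p_3^*\in\partial(G^{**})_N(x^*)$. We can write $x^*=\iota(a_1,\dots,a_N)$ and $p_3^*=\iota(b_1,\dots,b_N)$ with $b_j\in\partial G^{**}(a_j)$. Here $\iota$ is the identity in the separable case, and $\iota(\xi)=U\diag(\xi)V^\top$ in the spectral case.

By Lemma~\ref{l:hull}(iii), there are independent finitely supported $Z_j$ with $\Ex Z_j=a_j$ and $\Ex G(Z_j)=G^{**}(a_j)$. The inequality
\[
G(y)\ge G^{**}(a_j)+\inner{b_j}{y-a_j}
\]
holds for all $y$, and it is an equality in expectation at $y=Z_j$. It is thus an equality on the support of $Z_j$, which therefore lies in $\prox_{g/\mu}(b_j/\mu)$. For $Y=\iota(Z_1,\dots,Z_N)$ and $a=x^*$, we obtain $F_3(Y)=F_3^{**}(x^*)+\inner{p_3^*}{Y-x^*}$, and hence
\[
\underline f_1(Y)+\underline f_2(Y)+f_3(Y)=\sum_{i=1}^2\big(F_i(x^*)+\inner{p_i^*}{Y-x^*}\big)+F_3(Y)=v .
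\]
By Lemma~\ref{l:hide}(ii) with $\cY=\{Y\}$, the modified problem has optimal value at most $v+2\varepsilon$. On that problem, the algorithm returns at most $v+2\varepsilon$ with probability at least $\frac34$. For $\varepsilon=\frac{LJ^2}{4\eta}\log(4Q+8)$, Lemma~\ref{l:queries} shows that the two runs differ with probability at most $\frac14$.\qed
\end{proof}

\subsection{The exact threshold}

Let $g,\tilde g:\R^m\to\R\cup\{+\infty\}$ be proper, lsc and bounded below, and let $g_N,\tilde g_N$ be both separable or both spectral. We call $x$ a \emph{$\Delta$-solution} if
\[
f(x)+\tilde g_N(x)\le\min(f+g_N)+\Delta N .
\]
Let $\cF(N,B)$ be the set of pairs in $\cF_0$, on the space of $g_N$, with $\norm{\nabla f_i(0)}\le B\sqrt N$ for $i=1,2$.

\begin{theorem}[Exact threshold]\label{t:threshold}
In this setting, let $\delta=\delta(g,\tilde g)$ and $\Delta\in\R$.
\begin{enumerate}[label=(\roman*)]
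\item If $\Delta>\delta$, then for every $B>0$ there are $\lambda$ and $K=O(1+(\Delta-\delta)^{-4})$, both independent of $N$, such that \eqref{iteration}--\eqref{final} with $z^0=0$, $f_3=g_N$ and $\tilde f_3=\tilde g_N$ returns a $\Delta$-solution for every pair in $\cF(N,B)$.
\item If $\Delta<\delta$, then there are $B,c>0$ such that, for all $N$ and $Q$, every algorithm that makes at most $Q$ queries returns a $\Delta$-solution with probability at most $(Q+3)e^{-cN}$ on some pair in $\cF(N,B)$.
\item If $\Delta<\delta$ and the $\mu_i,L_i$ are rational, then finding a $\Delta$-solution is NP-hard in the following sense. For some $B$, every Boolean formula determines a pair in $\cF(N,B)$, with $N$ polynomial in the size of the formula. Its values, gradients and proximal points can be computed from the formula in time polynomial in the input size and the number of bits requested. If the formula is satisfiable, a satisfying assignment can be computed in polynomial time from any rational $\Delta$-solution.
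\end{enumerate}
\end{theorem}

\begin{proof}
Let $\iota$ be the identity in the separable case and $\iota=\diag$ in the spectral case. For $y\in\R^m$, write $y^{(N)}=\iota(y,\dots,y)$.

\emph{Part (i).} Lemma~\ref{l:hull}(iv) gives $\delta(g_N,\tilde g_N)\le N\delta$. Fix $y\in\dom g$. Comparing the values of $f+h_\mu g_N$ at $x^*$ and $y^{(N)}$, we find
\[
\frac\mu2\norm{x^*}^2-2B\sqrt N\norm{x^*}+\big(h_\mu g_N(x^*)-\inf g_N\big)\le O(N),
\]
with a constant that depends only on $g$, $B$ and $L$. Hence $\norm{x^*}^2$ and the nonnegative term in parentheses are $O(N)$, and so are $\norm{\nabla f_i(x^*)}^2$ and $\norm{z^*}^2$. Thus $R^2=O(N)$ in \eqref{radius}, uniformly over $\cF(N,B)$. It remains to apply Theorem~\ref{t:global}, with $\sqrt\lambda$ a small multiple of $\min\{1,\Delta-\delta\}$ and $K=\lceil\lambda^{-2}\rceil$.

\emph{Common construction for (ii) and (iii).} For $a,s\in\R^m$ and $\eta\in[0,1)$, put $L_i'=\mu_i+(1-\eta)\ell_i$, $L'=L_1'+L_2'$ and
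\begin{align*}
V&=\inf_x\Big\{\tilde g(x)+\inner s{x-a}+\frac{L'}2\norm{x-a}^2\Big\},\\
\chi(z)&=\inf_x\Big\{g(x)+\inner s{x-a}+\frac\mu2\norm{x-a}^2+\frac L2\norm{x-z}^2\Big\}.
\end{align*}
After completing squares, these are Moreau envelopes plus continuous terms. They are therefore finite and jointly continuous in $(a,s,\eta,z)$ \cite[Theorem~1.25]{RW09}.

Since $\Delta<\delta$, there is a point $a$ with $h_L\tilde g(a)>h_\mu g(a)+\Delta$. By Lemma~\ref{l:hull}(ii) and (iii), there are $s$ and a finitely supported $Z$ with mean $a$ such that, for $\eta=0$,
\[
V>h_\mu g(a)+\Delta\ge\Ex\chi(Z)+\Delta .
\]
The inequality between the outer terms survives small perturbations in which $a$ remains the mean of $Z$. We may therefore assume that $\eta>0$, that $\eta$, $s$ and the values of $Z$ are rational, that the probabilities of $Z$ are dyadic, and that $\varsigma^2\coloneqq\Ex\norm{Z-a}^2>0$. Choose a rational $\beta>0$ with
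\begin{equation}\label{witness}
V\ge\Ex\chi(Z)+\Delta+4\beta .
\end{equation}

Consider the pair in $\cF_\eta$ given by
\[
f_i(x)=\tfrac12\inner{s^{(N)}}{x-a^{(N)}}+\tfrac12L_i'\norm{x-a^{(N)}}^2 .
\]
By \eqref{conjugate}, applied to $\tilde g+\frac{L'}2\norm{\cdot}^2$, we have $\min(f+\tilde g_N)=NV$. We modify this pair as in \eqref{H}, with center $a^{(N)}$ and $\varepsilon=\beta N$. By Lemma~\ref{l:hide}(iv), the gradients at $a^{(N)}$ are unchanged. The modified pair thus lies in $\cF(N,B)$ for $B=1+\norm s+L\norm a$, whatever the set $\cY$.

Suppose that $\cY$ contains a point $\iota(\xi)$ with
\begin{equation}\label{typical}
\sum_{j=1}^N\chi(\xi_j)\le N\big(\Ex\chi(Z)+\beta\big).
\end{equation}
Minimizing the bound of Lemma~\ref{l:hide}(ii) over the range of $\iota$ and using \eqref{witness}, we obtain
\[
\min(f^\cY+g_N)+\Delta N\le\sum_{j=1}^N\chi(\xi_j)+2\beta N+\Delta N<NV=\min(f+\tilde g_N).
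\]
Every $\Delta$-solution $x$ of the modified problem then satisfies
\begin{equation}\label{detect}
f^\cY(x)\ne f(x).
\end{equation}

\emph{Part (ii).} Take $\cY=\{\iota(Z_1,\dots,Z_N)\}$, where the $Z_j$ are independent copies of $Z$. For some $c>0$, Hoeffding's inequality shows that \eqref{typical} fails with probability at most $e^{-cN}$. After decreasing $c$, Lemma~\ref{l:queries} shows that the output satisfies \eqref{detect} with probability at most $(Q+2)e^{-cN}$. The success probability, averaged over $\cY$, is thus at most $(Q+3)e^{-cN}$. Some realization of $\cY$ gives the required pair.

\emph{Part (iii).} Let the formula have $k$ variables, and put $\rho=\sqrt{2\beta\eta/(L\varsigma^2)}$. Let $n$ be the least power of two such that $n>64k/\rho^6$, $n\ge2$, and all probabilities of $Z$ are multiples of $1/n$. Let $\mathbb F$ be the field with $n$ elements, and let $\theta:\mathbb F\to\R^m$ map the uniform distribution to the law of $Z$. We take $N=n^3$ and index the blocks by $\mathbb F^3$. An assignment $w\in\{0,1\}^k$ is identified with the polynomial $w(t)=\sum_jw_jt^{j-1}$ and encoded as
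\[
y(w)=\iota\Big(\big(\theta(b\,w(t)+b')\big)_{(t,b,b')\in\mathbb F^3}\Big).
\]
The blocks of $y(w)$ have exactly the distribution of $Z$, so \eqref{typical} holds. Let $\cY$ consist of the encodings of the satisfying assignments.

We claim that, given a rational $p$, one can list in polynomial time all $w$ with
\begin{equation}\label{correlation}
\inner p{y(w)-a^{(N)}}>\tau\norm p .
\end{equation}
We may assume $p\neq0$. For $(t,u)\in\mathbb F^2$, let $e_{t,u}$ be the image under $\iota$ of the vector whose block $(t,b,b')$ is $\theta(bu+b')-a$, and whose blocks with another first index vanish. If $u\ne u'$, then $(b,b')\mapsto(bu+b',bu'+b')$ is a bijection of $\mathbb F^2$. The vectors $e_{t,u}$ are therefore orthogonal, each of norm $n\varsigma$.

The numbers $\pi_{t,u}=\inner p{e_{t,u}}/(n\varsigma\norm p)$ thus satisfy $\sum_{t,u}\pi_{t,u}^2\le1$. Since $y(w)-a^{(N)}=\sum_te_{t,w(t)}$, condition \eqref{correlation} reads $\sum_t\pi_{t,w(t)}>\rho\sqrt n$. The set
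\[
A=\big\{(t,u):\pi_{t,u}\ge\rho/(2\sqrt n)\big\}
\]
has at most $4n/\rho^2$ elements, and it can be found in rational arithmetic by comparing signs and squares. The pairs outside $A$ contribute at most $\rho\sqrt n/2$ to the sum. By the Cauchy--Schwarz inequality, \eqref{correlation} therefore forces the graph of $w$ to meet $A$ in at least $\rho^2n/4>\sqrt{k|A|}$ points. The algorithm of Guruswami and Sudan \cite{GS99} lists, in time polynomial in $k$, $|A|$ and $n$, all polynomials of degree at most $k$ whose graph meets $A$ in more than $\sqrt{k|A|}$ points. This proves the claim.

By Lemma~\ref{l:hide}(iii), only the listed assignments that satisfy the formula matter in \eqref{H}. Since $\Phi_i^*$ is an explicit quadratic, $H_i$ can be evaluated exactly in polynomial time. The value and gradient of $H_i^*$ at $u$ are the maximum and the maximizer of the strongly concave function $\inner\cdot u-H_i$, and the maximizer has norm at most $\ell_i\norm u$. The ellipsoid method minimizes a convex function over a ball, from evaluations, in time polynomial in the input size and the number of bits requested \cite[Section~4.3]{GLS88}. It thus computes $f_i^\cY$ and $\nabla f_i^\cY$, and a second application computes proximal points.

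Finally, let the formula be satisfiable and let $x$ be a rational $\Delta$-solution. Each $\nabla\Phi_i$ is a positive multiple of the identity. By \eqref{detect} and Lemma~\ref{l:hide}(iv), condition \eqref{correlation} holds for $p=x-a^{(N)}$ and some satisfying assignment $w$. We find it by checking the list.\qed
\end{proof}

\begin{remark}[Merely convex smooth terms]\label{r:convex}
Theorem~\ref{t:threshold} extends to $\mu_1=\mu_2=0$, with $h_0g=g^{**}$, if $\dom g$ and $\dom\tilde g$ lie in a ball of radius $b$ about the origin. Lemma~\ref{l:hull}(iii) then holds for $c=0$, and the proofs of (ii) and (iii) are unchanged. For (i), run the method with $f_1+\frac\nu2\norm{\cdot}^2$ in place of $f_1$, for a small $\nu>0$. This changes the objective by at most $\nu b^2N/2$. Moreover, Lemma~\ref{l:hull}(iii) gives $h_\nu g\ge h_0g$ and $h_{L+\nu}\tilde g\le h_L\tilde g+\nu b^2/2$.
\end{remark}

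\section{Examples}\label{s:examples}

The threshold is a quantity attached to a single block, and it can often be computed by hand.

\medskip
\noindent\textbf{When the threshold vanishes.} We have $\delta(g,g)\ge0$, with equality if and only if $g+\frac\mu2\norm{\cdot}^2$ is convex. Indeed, in the convex case both hulls equal $g$. In general both hulls have the convex hull of $\dom g$ as their domain, and if $Z$ attains $h_Lg(a)$ in Lemma~\ref{l:hull}(iii), then
\[
h_Lg(a)\ge h_\mu g(a)+\tfrac12(L-\mu)\Ex\norm{Z-a}^2 .
\]
So $\delta(g,g)=0$ forces $Z=a$, and hence $g=h_\mu g$.

\medskip
\noindent\textbf{Lattice constraints.} Let $g$ be the indicator function of a full-rank lattice $S\subset\R^m$ with covering radius $\varrho$. Lemma~\ref{l:hull}(ii) gives $h_cg(a)=\frac c2\sup_u\{\dist(u,S)^2-\norm{u-a}^2\}$. Therefore
\[
\delta(g,g)=\tfrac12(L-\mu)\varrho^2 .
\]
For integer variables, the threshold is $(L-\mu)/8$ per coordinate.

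\begin{remark}[Comparison with small stepsizes]\label{r:small}
Let $f_3$ be the indicator function of $\mathbb Z^N$, and let $f_i=\frac{\mu_i}2\norm{\cdot-\frac\kappa2\mathbf 1}^2$, where $\mathbf 1$ is the all-ones vector. For every $\gamma<1/L$ we have $\prox_{\gamma f_3}(-\gamma\nabla f(0))=\{0\}$. By \eqref{optimality}, the iteration then has a fixed point with $x_1=x_2=x_3=0$. Its error per coordinate is at least $\mu(\kappa^2-1)/8=(\kappa+1)(L-\mu)/8$.
\end{remark}

\noindent\textbf{The minimax concave penalty.} For $H>0$ and $c>0$, let
\[
\phi_c(t)=H\Big(1-\max\big\{0,\,1-|t|\sqrt{c/(2H)}\big\}^2\Big).
\]
This is the minimax concave penalty with height $H$ and concavity $c$, whose spectral version is used in \cite{AA25}. Let $\phi_\infty(t)=H$ for $t\ne0$ and $\phi_\infty(0)=0$. The function $\phi_c+\frac c2t^2$ is the convex hull of $\phi_\infty+\frac c2t^2$ (see also \cite{SBA15}), and $\phi_c$ increases with $c$. Hence $h_c\phi_{c_0}=\phi_{\min\{c,c_0\}}$.

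Put $c_1=\min\{\mu,c_0\}$, $c_2=\min\{L,c_0\}$ and $\omega=\sqrt{c_2/c_1}$. In the variable $u=|t|\sqrt{c_1/(2H)}$, the difference $\phi_{c_2}-\phi_{c_1}$ equals $H[(1-u)^2-(1-\omega u)^2]$ on $[0,1/\omega]$, and it is nonincreasing afterwards. It is largest at $u=1/(\omega+1)$, which gives
\[
\delta(\phi_{c_0},\phi_{c_0})=H\,\frac{\sqrt{c_2}-\sqrt{c_1}}{\sqrt{c_2}+\sqrt{c_1}} .
\]
In particular, for the penalty $H\operatorname{rank}(X)$ the threshold is $H(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per singular value.

\medskip
\noindent\textbf{Power penalties.} Let $g(t)=|t|^p$ with $0<p<1$, and let $\tilde g=\vartheta g$ with $\vartheta>0$. Then $\delta(g,\tilde g)=0$ if $\vartheta\le\kappa^{p-1}$, and $\delta(g,\tilde g)>0$ otherwise. To see this, note that on $[0,\infty)$ the convex hull of $g+\frac\mu2t^2$ follows the tangent line from the origin and then the function itself. Thus $h_\mu g$ is concave on $[0,\infty)$ and vanishes at $0$. For $\vartheta=\kappa^{p-1}$ we have $\tilde g(t)=g(\kappa t)/\kappa$, and so
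\[
h_L\tilde g(t)=h_\mu g(\kappa t)/\kappa\le h_\mu g(t),
\]
with equal right derivatives at $0$. The claim follows because $h_L\tilde g$ increases with $\vartheta$, and its right derivative at $0$, namely $\min_{t>0}(\vartheta t^{p-1}+Lt/2)$, increases strictly. Hence $\kappa^{1-p}$ is exactly the factor by which an $\ell_p$ or Schatten-$p$ penalty must be discounted for every positive error per block to be efficiently attainable.

\section{Conclusion}\label{s:conclusion}

At the stepsize $1/\mu$, the relaxed Ryu envelope is the dual function of a convex relaxation, and the under-relaxed iteration maximizes it on average. One step of size $1/L$ turns the averages into a point with a global guarantee. For separable and spectral nonconvex terms, no algorithm with subexponentially many queries improves the worst-case error per block, and no polynomial-time algorithm does so unless P${}={}$NP. Three questions remain open: the sharp iteration count of \eqref{iteration} at this stepsize, whether a gradual decrease of the stepsize can replace the averaging, and the corresponding threshold when $f_1$ and $f_2$ are quadratic.

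\end{document}
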